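# Flat General Combinatory Grammars: a Short Proof of Moreau's Learnability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau has proved that, over a fixed finite set of flat rules, k-valued flat grammars have finite elasticity and are learnable from structures. The same holds for strings when every rule has at least two premises. His proof estimates the size of types and then applies theorems of Shinohara, Wright and Kanazawa. We give a short, self-contained proof of the whole result. It rests on one observation: in a flat grammar, a structure determines every type in its parse, apart from the primitive types occurring in it.

## 1 Introduction

In grammatical inference, a learner receives examples from a language and has to find a grammar for it. Gold's model [6] asks that its guesses stabilize on a correct answer. Building on the algorithm of Buszkowski and Penn [4], Kanazawa [7] proved that this is possible for classical categorial grammars (AB grammars) that are k-valued, meaning that each word has at most k types. His proof goes through finite elasticity [14, 11].

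General combinatory grammars allow other operators and rules than those of AB grammars, and finite elasticity may then fail. Costa Florêncio [5] recovered it for certain rules by a reduction to the AB case. Moreau [9] found an incomparable condition, *flatness*, which allows only primitive types in argument positions and restricts the rules accordingly. For a fixed finite vocabulary, sentence type and finite set of flat rules, his theorem has three parts [9, Proposition 7, Corollaries 2 and 3]:

- flat grammars, with their structure languages, have bounded finite thickness;
- for every k, the structure languages of k-valued flat grammars have finite elasticity and are learnable;
- so do their string languages, provided that every rule has at least two premises.

The proof in [9] is the only one we know in this generality.¹ It follows the method of Shinohara [12], which Béchet [2] had used for link grammars. By counting occurrences of variables, it bounds the size of the premises of a rule in terms of the size of its conclusion. This inequality is iterated along a structure to bound the types of a reduced grammar. Three outside theorems then finish the argument: Shinohara's gives finite elasticity, Kanazawa's transfers it to strings, and Wright's gives a learner.

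We show that no estimate is needed. Call *shape* what remains of a type when all its primitive types are replaced by one symbol. In a flat derivation step, the rule and the shape of the conclusion determine the shapes of the premises. The type at the root of a parse is fixed, so every shape in the parse is determined (section 3.2). One pigeonhole argument, common to structures and strings, then gives finite elasticity and a learner directly (section 3.3). No outside theorem is used. Section 4 displays the shapes for the formalisms considered in [9].

Several ingredients come from earlier work. Preservation of flatness and counting grammars up to renaming are both in [9], and we prove them again in a few lines. The pigeonhole argument is a direct form of the idea behind Shinohara's theorem [12]. The finite sets that it produces are characteristic samples in the sense of Angluin [1], whose connection with finite elasticity is known (for related work, see Kobayashi and Yokomori [8]). Our contribution is the determination of shapes and the resulting short proof.

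¹ We have not been able to consult Moreau's later thesis [10], so our comparisons are with [9].

## 2 General Combinatory Grammars

We fix a finite vocabulary Σ, a set S of operators with their arities, and a supply p₁, p₂, … of variables called *primitive types*. A *type* is an S-term over the primitive types. We also fix the sentence type s, which is a term without variables.

**Definition 1 (Universal rule).** A universal rule has the form A₁, …, Aₘ → A₀, where m ≥ 1 and the Aᵢ are S-terms over a set of rule variables. We call A₁, …, Aₘ the *premises* and A₀ the *conclusion*.

From now on ℛ is a fixed set of universal rules.

**Definition 2 (Grammar).** A grammar G is a finite set of *lexical rules* w ▷ t, where w ∈ Σ and t is a type. Their number is written #G. The grammar is *k-valued* if each word has at most k lexical rules, in which case #G ≤ k·#Σ.

**Definition 3 (Structure).** A structure is a finite ordered tree in which each leaf carries a word, and each internal node carries a rule of ℛ and has one child per premise of that rule. Its *yield* is the string read at its leaves.

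**Definition 4 (Parse).** A parse of a structure T by a grammar G gives a type to each node of T, in such a way that:

- the root has type s;
- if a leaf carries w and has type t, then w ▷ t belongs to G (the parse *uses* this lexical rule);
- if a node carries A₁, …, Aₘ → A₀, then for some substitution σ it has type σ(A₀) and its children have types σ(A₁), …, σ(Aₘ).

A parse is an "instance" with final type s in the sense of [9], with its intermediate types written out.

**Definition 5 (Languages).** The structure language SL(G) is the set of structures that have a parse by G. The string language L(G) is the set of their yields.

Both maps are *monotonic*: if G ⊆ G′, a parse by G is a parse by G′, so the languages of G are included in those of G′. Permuting the primitive types of a grammar does not change its languages, since the permutation can be applied to its parses.

**Example 1 (AB grammars).** The operators are /, \ and the constant s, and the rules are

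FA: A/B, B → A  and  BA: B, B\A → A.

The grammar {Ann ▷ p₁, tea ▷ p₂, drinks ▷ (p₁\s)/p₂} parses the structure BA(Ann, FA(drinks, tea)).

## 3 Structures Determine the Shapes of Flat Types

### 3.1 Gold's Model and Related Criteria

Let M be either SL or L. An *object* is a structure in the first case and a string in the second.

A learner maps finite sequences of objects to languages. It *learns* a class if, for every language K in the class and every infinite sequence whose range is K, it answers K on all sufficiently long prefixes. A class is *effectively learnable* if some algorithm does this by outputting grammars, and stabilizes on a single grammar along each such sequence.

**Definition 6 (Finite elasticity [14, 11]).** A class has finite elasticity if there are no objects a₀, a₁, … and languages K₁, K₂, … of the class such that, for all j ≥ 1, {a₀, …, aⱼ₋₁} ⊆ Kⱼ and aⱼ ∉ Kⱼ.

**Definition 7 (Bounded finite thickness [12]).** A grammar G is *reduced* with respect to a set D of objects if D ⊆ M(G) and no proper subset of G has this property. A family of grammars has bounded finite thickness for the monotonic map M if, for every finite D and every n, its members that are reduced with respect to D and have at most n lexical rules define only finitely many languages.

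### 3.2 Flat Grammars and Shapes

Some positions of each operator are declared to be *argument positions*. For AB grammars, these are the positions of B in A/B and in B\A. The next definition restates Definitions 13 and 14 of [9]. For AB grammars, flat types were also used by Besombes and Marion [3].

**Definition 8 (Flatness).** A term is flat if every subterm that stands in an argument position is a variable. For a type, this means a primitive type.

An *argument variable* of a rule A₁, …, Aₘ → A₀ is a variable that stands in an argument position in some premise. The rule is flat if:

- **(F1)** every variable of A₀ occurs in a premise;
- **(F2)** A₀, …, Aₘ are flat;
- **(F3)** a variable that is not an argument variable stands in no argument position of A₀, and occurs in A₀ at least as often as in each premise.

A grammar is flat if the types of all its lexical rules are flat.

**Definition 9 (Shape).** The shape of a type is the term obtained by replacing every occurrence of a primitive type with the symbol ∗.

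**Proposition 1.** *Let ℛ be a set of flat rules and T a structure. Any two parses of T, by any two flat grammars, give types of the same shape to each node.*

*Proof.* We first go up a parse. Consider a node with rule A₁, …, Aₘ → A₀ and substitution σ, whose children have flat types. Then

σ(v) is primitive for every argument variable v,  (1)

because σ(v) stands in an argument position of some flat type σ(Aᵢ). By (F1), σ sends each variable of A₀ to a subterm of some σ(Aᵢ) with i ≥ 1, hence to a flat type. By (F3) and (1), it sends those in argument position to primitive types. Since A₀ is flat, so is σ(A₀). The leaves have flat types, so by induction all nodes do, and (1) holds at every internal node.

We now go down two parses of T, which both have type s at the root. Consider a node with rule A₁, …, Aₘ → A₀, at which they use substitutions σ and τ, and suppose that σ(A₀) and τ(A₀) have the same shape. Let v be a variable of a premise.

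- If v is an argument variable, then σ(v) and τ(v) both have shape ∗, by (1).
- Otherwise v occurs in A₀, by (F3). Then σ(v) and τ(v) are subterms at the same place in σ(A₀) and τ(A₀), so they have the same shape.

Hence σ(Aᵢ) and τ(Aᵢ) have the same shape for every i, and the induction continues at the children. ∎

*Remark:* the comparison of numbers of occurrences in (F3) is not needed. It is enough that each variable of a premise be an argument variable or occur in the conclusion.

### 3.3 From Shapes to Learnability

We treat structures and strings together, under the following hypothesis.

> **(H)** All rules of ℛ are flat. If M = L, then moreover ℛ is finite and each of its rules has at least two premises.

A *parse of a string* means a parse of a structure with that yield. Under (H), each object corresponds to finitely many structures. For M = SL there is just one. For M = L, a structure whose yield has length ℓ has fewer than ℓ internal nodes, and each carries one of finitely many rules.

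**Definition 10 (Used part of a grammar).** For a set D of objects, G[D] is the set of lexical rules used in at least one parse by G of an object of D. We write

𝒦ₙ(D) = { M(G[D]) | G is flat and #G ≤ n }.

Thus G[D] is a subset of G that increases with D, and

D ⊆ M(G) implies D ⊆ M(G[D]).  (2)

**Proposition 2.** *Under (H), 𝒦ₙ(D) is finite for every finite D and every n.*

*Proof.* The structures corresponding to D have finitely many leaves in all, and by Proposition 1 each leaf admits at most one shape. So the types of G[D] have their shapes in a finite set F that does not depend on G. Let c bound the number of symbols ∗ in a member of F. Then G[D] mentions at most cn primitive types, and after a permutation they are among the first cn. Only finitely many types over these have a shape in F, so only finitely many grammars remain. ∎

**Proposition 3.** *Assume (H) and fix n. Every set X of objects has a finite subset D such that, for every flat grammar G with #G ≤ n,*

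*D ⊆ M(G) implies X ⊆ M(G).*

*Proof.* Start from D₀ = ∅. To obtain Dᵢ₊₁, add to Dᵢ one element of X ∖ K for each K ∈ 𝒦ₙ(Dᵢ) that does not include X. By Proposition 2, every Dᵢ is a finite subset of X. We take D = Dₙ₊₁.

Let G be flat, with #G ≤ n and D ⊆ M(G). The chain G[D₀] ⊆ … ⊆ G[Dₙ₊₁] consists of n + 2 subsets of G, so G[Dᵢ] = G[Dᵢ₊₁] for some i ≤ n. Let K be the language of this grammar. Then K ∈ 𝒦ₙ(Dᵢ), and Dᵢ₊₁ ⊆ K by (2). If K did not include X, we would have put an element outside K into Dᵢ₊₁. Hence X ⊆ K ⊆ M(G). ∎

Moreau's theorem consists of the next three corollaries.

**Corollary 1.** *Under (H), flat grammars have bounded finite thickness for M.*

*Proof.* If G is reduced with respect to a finite set D, then G = G[D] by (2). If G is also flat and #G ≤ n, then M(G) lies in the finite set 𝒦ₙ(D). ∎

**Corollary 2.** *Under (H), the class { M(G) | G is flat and #G ≤ n } has finite elasticity for every n. So does the class { M(G) | G is flat and k-valued }, for every k.*

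*Proof.* Given sequences as in Definition 6, apply Proposition 3 to X = {a₀, a₁, …}. For large j we have D ⊆ {a₀, …, aⱼ₋₁} ⊆ Kⱼ. Hence X ⊆ Kⱼ, which contradicts aⱼ ∉ Kⱼ. The second class is included in the first for n = k·#Σ. ∎

**Corollary 3.** *Let ℛ be a set of flat rules and k ≥ 0. The structure languages of k-valued flat grammars form a learnable class. If ℛ is finite and each rule has at least two premises, so do their string languages. In both cases the class is effectively learnable when S and ℛ are finite.*

*Proof.* Let K be the target language, and let D be given by Proposition 3 for X = K and n = k·#Σ. From some point on the examples include D, and then every language of the class that contains the examples includes K. It is therefore enough to answer the intersection of all such languages.

Now let S and ℛ be finite. We can decide whether x ∈ M(G) by trying each structure corresponding to x and each choice of lexical rules at its leaves. Indeed, by (F1), matching determines at most one type for a node from the types of its children.

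Effectively enumerate the k-valued flat grammars as G₀, G₁, … and the objects as x₀, x₁, …, with repetitions allowed. After r examples, call Gⱼ a *candidate* if j ≤ r and M(Gⱼ) contains the examples. Its *score* is the number of i ≤ r such that xᵢ ∈ M(Gⱼ). The algorithm outputs the first candidate of least score, or G₀ if there is no candidate.

Let Gₑ be the first grammar whose language is K. For large r it is a candidate, and the language of every candidate includes K, so Gₑ has least score. Any earlier candidate also generates an object outside K, so its score is strictly greater once that object is among x₀, …, xᵣ. Only finitely many grammars precede Gₑ. The output is therefore Gₑ for all large r. ∎

## 4 Application to Three Families of Rules

The learnability results in this section are those of [9]. We list them to show what Proposition 1 says in each case. Below, u and u′ denote shapes.

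### 4.1 Flat AB Grammars

The rules FA and BA are flat, and B is their argument variable. A conclusion of shape u forces premises of shapes u/∗ and ∗ under FA, and of shapes ∗ and ∗\u under BA. In the structure of Example 1, every flat parse thus gives the shape ∗ to *Ann* and *tea*, and the shape (∗\s)/∗ to *drinks*. Both rules are binary, so Corollary 3 applies to structures and to strings. This is a special case of Kanazawa's theorem [7].

*Remark:* bounding the order of types, a relaxation raised at the end of [9], does not preserve Corollary 1. Let t₀ = s and tⱼ₊₁ = tⱼ/s. For j ≥ 1, the AB grammar {a ▷ s/tⱼ, b ▷ tⱼ, c ▷ s} has order 2, that is, argument positions are nested only two deep. It is reduced with respect to {FA(a, b), c}. It parses FA(…FA(FA(b, c), c)…, c) exactly when there are j occurrences of c, so these grammars have pairwise distinct structure languages.

### 4.2 Composition and Substitution

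Steedman's forward rules [13] of composition and substitution are

A/B, B/C → A/C  and  (A/B)/C, B/C → A/C.

Both are flat, with argument variables B and C. A conclusion of shape u/∗ forces premises of shapes u/∗ and ∗/∗ in the first rule, and of shapes (u/∗)/∗ and ∗/∗ in the second. The backward rules are symmetric. When these binary rules are added to FA and BA, k-valued flat grammars remain learnable from structures and from strings.

### 4.3 Categorial Link Grammars

In [9], link grammars are presented with operators d, cons and nil, and with s = d(nil, nil). The only argument position is the first position of cons. The rules are

d(A, cons(C, B)), d(cons(C, nil), nil) → d(A, B)

and its mirror image. They are flat, with argument variable C. In the displayed rule, a conclusion of shape d(u, u′) forces premises of shapes d(u, cons(∗, u′)) and d(cons(∗, nil), nil). Corollary 3 shows that k-valued flat grammars over these rules are learnable from strings, which is how [9] recovers Béchet's theorem [2].

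## 5 Conclusion

Moreau's theorem follows from two facts. With flat rules and flat types, a structure fixes the shapes of the types that parse it. A grammar with n lexical rules can be forced to use a new one at most n times. The first fact replaces the size estimates of [9], and the second leads directly to finite elasticity and to a learner.

Proposition 3 depends on flatness only through Proposition 2, which needs just finitely many possible shapes at each leaf. The same argument therefore gives finite elasticity for the structure languages of any family of k-valued grammars in which each leaf of each structure admits finitely many shapes.
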